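\documentclass[aps,prl,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\BB}{\mathcal B}

\begin{document}

\title{Massive and massless Dirac spectra:\\
A link for all Dyson indices and a growing number of flavors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We relate the chiral random matrix ensemble with $N$ quark flavors to ensembles
without masses, for every Dyson index $\beta>0$ and with no degeneracy condition.
The masses are traded for a random topological charge that varies along a
bidiagonal matrix or, in the microscopic limit at fixed $N$, along the stochastic
Bessel operator. We then determine all microscopic limits when $N$ may grow with
the matrix size $n$, assuming $N=o(n)$, a fixed topological charge, and a
confining $C^1$ potential with nonzero condensate $\Sigma$. Flavors whose rescaled
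masses $\mu_f$ stay finite survive, possibly in infinite number. The others act
only through their total contribution $\tau$ to $(2/\beta)\sum_f1/\mu_f$. For
$\tau<1$ all correlators have universal limits, in which $\Sigma$ is replaced by
$(1-\tau)\Sigma$. For $\tau\ge1$ no eigenvalue remains on the microscopic scale.
\end{abstract}

\maketitle

When chiral symmetry is broken, the eigenvalues of the QCD Dirac operator
accumulate at the origin with a density set by the chiral condensate \cite{BC}.
In a finite volume the lowest of them obey sum rules \cite{LS} and are described
by chiral random matrix theory, with Dyson index $\beta=1$, $2$, or $4$ according
to the gauge group and the quark representation \cite{SV}. Each dynamical quark
adds a determinant to the weight. The problem is to find what these determinants
do to the spectrum.

For $\beta=2$ the answer was given in Refs.~\cite{beta2}. Akemann and Kanzieper
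\cite{AK} treated the three classes together. They observed that a $\beta$--fold
degenerate flavor of mass $m$ acts as one more eigenvalue, placed at $-m^2$.
Massive correlators are then ratios of massless ones and inherit their
universality. Nagao and Nishigaki \cite{NN} obtained Pfaffian formulas for
arbitrary masses at $\beta=1$ and for pairwise equal masses at $\beta=4$.
Abild-Pedersen and Vernizzi \cite{AV} computed the Gaussian kernels at
$\beta=1,4$ for arbitrary masses, taking universality as a hypothesis. For
general $\beta$, the Gaussian massive partition functions are hypergeometric
functions of several variables \cite{KF}. The massless spectrum converges to that
of the stochastic Bessel operator \cite{RR}, and Rider and Waters \cite{RW} proved
this limit universal for $\beta\ge1$ and polynomial potentials with $V(x^2)$
uniformly convex. In all of these limits the number of flavors is fixed.

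This Letter removes the restrictions of Ref.~\cite{AK} on $\beta$ and on the
degeneracy of the masses, and lets the number of flavors be any $o(n)$.
Equation~(\ref{link}) and Theorem~1 link the massive ensemble to massless ones.
Theorem~2, the main result, classifies the microscopic limits. It shows that
heavy quarks need not decouple when there are many of them. The threshold
$\tau=1$ is known from the large--$N$ free energy of the unitary one--link
integral \cite{GW,BG}, which is the finite--volume partition function at
$\beta=2$. Here it is established for the spectrum itself, at every $\beta$.

We first fix the model. Let $\beta>0$, let $\nu>-1$ be the topological charge,
and put $\alpha=2/\beta$ and $a=\beta(\nu+1)/2-1>-1$. The squared Dirac
eigenvalues $0<\lambda_1<\dots<\lambda_n$ have the density
\begin{equation}\label{jpdf}
\frac1{Z_n(\{m\})}\prod_{i<j}(\lambda_j-\lambda_i)^\beta
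\prod_{i=1}^n\Big[\lambda_i^{a}e^{-\beta nV(\lambda_i)}
\prod_{f=1}^{N}(\lambda_i+m_f^2)\Big],
\qquad 0\le m_1\le\dots\le m_N .
\end{equation}
Let $\rho_V$ be the probability measure on $[0,\infty)$ that minimizes
$2\int V d\rho-\iint\log|\lambda-\lambda'|\,d\rho\,d\rho$. We assume
\begin{equation}\label{V}
V\in C^1[0,\infty),\qquad
\lim_{\lambda\to\infty}\lambda V'(\lambda)=+\infty,\qquad
\Sigma^2:=2\int V'\,d\rho_V>0 .
\end{equation}
The support of $\rho_V$ may have several components. The number $\Sigma>0$ is the
Banks--Casher condensate: for polynomial $V$ the density of $\rho_V$ behaves as
$\Sigma/(\pi\sqrt\lambda)$ at the origin. The Gaussian case is $V=\lambda/2$, with
$\Sigma=1$. The microscopic variables are
\begin{equation}
x_k=(2n\Sigma)^2\lambda_k,\qquad \mu_f^{(n)}=2n\Sigma\,m_f ,
\end{equation}
so that the unfolded Dirac eigenvalues are $\pm\sqrt{x_k}$. Convergence in law of
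$(x_k)$ means that of $(x_1,\dots,x_k)$ in $(0,\infty)^k$ for every $k$.

The link at finite $n$ is elementary. Let $B$ be lower bidiagonal, with positive
entries $b_1,b_3,\dots,b_{2n-1}$ on the diagonal and $b_2,b_4,\dots,b_{2n-2}$
below it. For $\theta\in(0,\infty)^{2n-1}$ give $B$ the density
$e^{-\beta n\,{\rm tr}V(BB^T)}\prod_eb_e^{2\theta_e-1}/\mathcal Z[\theta]$, and let
$P[\theta]$ be the law of the spectrum of $BB^T$. For
$\theta^\nu_{2k-1}=\beta(k+\nu)/2$ and $\theta^\nu_{2k}=\beta k/2$, the law
$P[\theta^\nu]$ is Eq.~(\ref{jpdf}) with $N=0$ \cite{DE,RW}. The quark determinant
is a monomer--dimer sum on a path \cite{HL},
\[
\det(BB^T+m^2)=\sum_Dm^{2(n-|D|)}\prod_{e\in D}b_e^2 ,
\]
where $D$ runs over the subsets of $\{1,\dots,2n-1\}$ with no two consecutive
elements. This follows by expanding the $2n\times2n$ tridiagonal determinant with
diagonal entries $m$ and off--diagonal entries $ib_e$. Inserting one such sum for
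each flavor, we find that the massive ensemble (\ref{jpdf}) is the mixture
\begin{equation}\label{link}
{\rm const}\times\sum_{D_1,\dots,D_N}\Big(\prod_fm_f^{2(n-|D_f|)}\Big)\,
\mathcal Z[\theta^\nu+d]\;P[\theta^\nu+d],
\qquad d_e=\#\{f:e\in D_f\}.
\end{equation}
The weights are nonnegative, and no component contains a mass. Instead, its
topological charge $\alpha(\theta_{2k-1}-\theta_{2k})=\nu+\alpha(d_{2k-1}-d_{2k})$
depends on the position $k$.

This structure survives the microscopic limit. For a continuous function $Y$ on
$[0,\infty)$, consider the operator
\begin{equation}\label{G}
(G[Y]\phi)(t)=\frac14\int_0^\infty\Big(\int_0^{\min(t,t')}e^{Y(z)}dz\Big)
\phi(t')\,e^{-t'-Y(t')}dt'
\quad\text{on }L^2(e^{-t-Y(t)}dt).
\end{equation}
Let $W$ be a standard Brownian motion and $Y(t)=\nu t+2\beta^{-1/2}W(t)$.
Ram\'irez and Rider \cite{RR} proved, for all $\beta>0$ and $\nu>-1$, that $G[Y]$
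is almost surely positive and of trace class. They also proved that for $N=0$ and
$V=\lambda/2$ the sequence $(x_k)$ converges in law to its reciprocal
eigenvalues.

To a mass $\mu\ge0$ we attach a random set
$A=(z_1,t_1)\cup\dots\cup(z_j,t_j)$, where $j\ge0$ and
$0<z_1<t_1<\dots<z_j<t_j$. Its law is
\begin{equation}\label{Pi}
\Pi_\mu(dA)=\frac{(\mu/2)^{2j}}{\mathcal I_\nu(\mu)}
\prod_{l=1}^je^{-t_l-\nu(t_l-z_l)}dz_l\,dt_l,
\qquad
\mathcal I_\nu(\mu)=\Gamma(\nu+1)(2/\mu)^\nu I_\nu(\mu).
\end{equation}
This is a probability measure, because integrating the product over the $2j$
successive gaps gives $1/(j!\,(\nu+1)_j)$. For $N$ flavors, draw
$(A_1,\dots,A_N)$ independently of $W$ from the probability law
\begin{equation}\label{sets}
\frac1{\Xi(\{\mu\})}\exp\Big(-\alpha\sum_{f<g}|A_f\triangle A_g|\Big)
\prod_f\Pi_{\mu_f}(dA_f),
\end{equation}
where $|A_f\triangle A_g|$ is the length of the symmetric difference and $\Xi$ is
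the normalization. Define the running charge $\nu(t)$ and the function $Y$ by
\begin{equation}\label{running}
\nu(t)=\nu+\alpha\sum_{f=1}^N\big(1-2\cdot\mathbf 1_{A_f}(t)\big),\qquad
Y(t)=\int_0^t\nu(z)\,dz+\frac2{\sqrt\beta}W(t).
\end{equation}
We write $\BB(\mu_1,\dots,\mu_N)$ for the law of the reciprocal eigenvalues of
this $G[Y]$, in increasing order.

\medskip\noindent\textbf{Theorem 1.}
{\em Let $\beta>0$, $\nu>-1$ and $V=\lambda/2$. Let $N$ be fixed and
$\mu_f^{(n)}\to\mu_f\in[0,\infty)$. Then $(x_k)$ converges in law to
$\BB(\mu_1,\dots,\mu_N)$, and
$Z_n(\{m\})/Z_n(\{0\})\to\Xi(\{\mu\})\prod_f\mathcal I_\nu(\mu_f)$.}
\medskip

Now let $N=N_n$ and the masses depend on $n$ in any way, and set
$\mu_f^{(n)}=\infty$ for $f>N_n$. Every such sequence has a subsequence along
which
\begin{equation}\label{C}
\mu_f^{(n)}\to\mu_f\in[0,\infty]\ \text{ for each }f,\qquad
\alpha\sum_f\frac1{1+\mu_f^{(n)}}\to\Theta\in[0,\infty].
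\end{equation}
The part of the sum that escapes to infinite mass is
\begin{equation}\label{tau}
\tau=\Theta-\alpha\sum_f\frac1{1+\mu_f}\ \ge0 ,
\end{equation}
with the convention $\tau=\infty$ if $\Theta=\infty$.

\medskip\noindent\textbf{Theorem 2.}
{\em Let $\beta>0$ and $\nu>-1$, let $V$ satisfy Eq.~(\ref{V}), and let
$N_n=o(n)$.

(a) For every nondecreasing sequence $\mu$ in $[0,\infty]$ with
$\sum_f(1+\mu_f)^{-1}<\infty$, the laws $\BB(\mu_1,\dots,\mu_N)$, with infinite
masses omitted, converge to a law $\BB(\mu)$ as $N\to\infty$.

(b) Suppose that Eq.~(\ref{C}) holds with $\tau<1$, and put $\sigma=1-\tau$. Then
$(\sigma^2x_k)$ converges in law to $\BB(\sigma\mu)$. For every $p$, its
$p$--point correlation function converges to that of the limit, locally uniformly
on $(0,\infty)^p$.

(c) If Eq.~(\ref{C}) holds with $\tau\ge1$, then $x_1\to\infty$ in probability.

(d) Different pairs $(\mu,\tau)$ with $\tau<1$ give different limit laws of
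$(x_k)$. Thus $(x_k)$ converges in law if and only if Eq.~(\ref{C}) holds with
$\tau<1$.}
\medskip

At fixed $N$ we have $\tau=0$, so the spectral law of Theorem~1 holds for every
potential satisfying Eq.~(\ref{V}). If instead all rescaled masses diverge and
$\tau<1$, the limit is the massless spectrum with condensate $(1-\tau)\Sigma$.

The proofs follow. Parts (i) and (ii) collect estimates, part (iii) proves
Theorem~1, and parts (iv)--(viii) prove Theorem~2. The tools are total positivity
of eigenvalue densities \cite{KR}, loop equations \cite{J}, and conditioning on
distant eigenvalues \cite{BEY}. The idea of proving universality by monotone
comparison with a solvable weight appears, for $\beta=2$, in the work of Lubinsky
\cite{L}.

\medskip
(i) We begin by turning the observation of Ref.~\cite{AK} into an inequality. A
{\em gas} with weight $w$ is the law on $0<x_1<\dots<x_n$ with density
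proportional to $\prod_{i<j}(x_j-x_i)^\beta\prod_iw(x_i)$. Write
$w\prec\tilde w$ if $w(s)\tilde w(t)\le w(t)\tilde w(s)$ whenever $s>t$. For
positive weights this says that $\tilde w/w$ is nondecreasing. For random vectors,
write $x\preceq\tilde x$ if $\av{\phi(x)}\le\av{\phi(\tilde x)}$ for all bounded
$\phi$ that are nondecreasing in each coordinate.

The Holley--Preston theorem \cite{KR} states that $x\preceq\tilde x$ if the
densities satisfy $P(x)\tilde P(x')\le P(x\wedge x')\tilde P(x\vee x')$, where
$\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Each factor
$(x_j-x_i)_+^\beta$ satisfies this inequality, since
$(t'-s)(t-s')-(t-s)(t'-s')=(s'-s)(t-t')$. Hence two gases with $n$ and $\tilde n$
particles obey
\begin{equation}\label{order}
w\prec\tilde w,\quad\tilde n\le n\quad\Longrightarrow\quad
(x_1,\dots,x_{\tilde n})\preceq(\tilde x_1,\dots,\tilde x_{\tilde n}).
\end{equation}
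For $\tilde n<n$ we have first conditioned on the top $n-\tilde n$ particles,
which multiplies $w$ by a nonincreasing function.

Take $\tilde n=n$ and $\tilde w=(x+y)^\beta w$ with $y\ge0$, which adds one
$\beta$--fold flavor. Given $x_1$, the points $x_2,\dots,x_n$ form a gas with
weight $(x-x_1)_+^\beta w\succ\tilde w$. Therefore $x\preceq\tilde x$ and
$(\tilde x_1,\dots,\tilde x_{n-1})\preceq(x_2,\dots,x_n)$. For every nonincreasing
$\chi$ with values in $[0,1]$ this gives
\begin{equation}\label{one}
0\le\Big\langle\sum_i\chi(x_i)\Big\rangle
-\Big\langle\sum_i\chi(\tilde x_i)\Big\rangle\le1 .
\end{equation}
The same argument gives Eq.~(\ref{one}) when $\tilde w=w$ and $\tilde n=n-1$.

For $y>0$ put $g(y)=\sum_i(x_i+y)^{-1}$ and $X=yg(y)$. If $|t|\le\beta$, then
\[
(x+y)^{-\beta}w\prec e^{ty/(x+y)}w\prec(x+y)^\beta w .
\]
By Eqs.~(\ref{order}) and (\ref{one}), reweighting the gas by $e^{tX}$ moves the
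mean of $X$ by at most $1$. Integration in $t$ gives
$\av{e^{\pm\beta(X-\av X)}}\le e^\beta$, so that
\begin{equation}\label{var}
{\rm Var}\,[yg(y)]\le2e^\beta/\beta^2 ,
\end{equation}
whatever the number of flavors.

\medskip
(ii) We next derive the loop equation. In microscopic variables our gas has the
weight
\[
w_n(x)=x^ae^{-U(x)}\prod_f(x+\mu_f^2)^{\gamma_f},\qquad
U(x)=\beta nV\big(x/(2n\Sigma)^2\big),
\]
with $\gamma_f=1$. In this part $\mu_f$ stands for $\mu_f^{(n)}$. For later use we
allow any $\gamma_f\in[0,1]$. Here and in (iv)--(vi) we also allow $n-p$ particles,
with $p$ fixed. The estimates of this part hold for large $n$, uniformly in the
masses and in the $\gamma_f$.

Let $\bar\rho_n$ be the mean empirical measure of the $\lambda_i$. For $a=0$,
$N=0$ and $n$ particles, $\bar\rho_n\to\rho_V$ weakly. This is the standard law of
large numbers for continuous $V$ with $V/\log\lambda\to\infty$ \cite{HP}. In
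general $x^ae^{-U}\prec w_n\prec x^{a+N}e^{-U}$. By Eq.~(\ref{order}) and repeated
use of Eq.~(\ref{one}), the mean number of points below any level differs by
$O(N+1)=o(n)$ from that in the standard case. Thus $\bar\rho_n\to\rho_V$ in our
setting too.

Integration by parts gives
\begin{equation}\label{ibp}
\Big\langle\sum_i\Big[v'(x_i)+v(x_i)\frac{w_n'(x_i)}{w_n(x_i)}\Big]
+\beta\sum_{i<j}\frac{v(x_i)-v(x_j)}{x_i-x_j}\Big\rangle=0
\end{equation}
for $v=x$, for $v=x/(x+y)$ and, if $a>0$, for $v=1$. The choice $v=x$ shows that
$\int\lambda V'd\bar\rho_n\le C$. Since $\lambda V'$ is bounded below and
eventually positive, $V'$ is uniformly integrable with respect to the measures
$\bar\rho_n$.

Now take $v=x/(x+y)$. Put $s=\sqrt y$ and
\[
u(y)=2s\av{g(y)},\qquad
F_f(y)=\Big\langle\sum_i\frac{2x_i}{(x_i+y)(x_i+\mu_f^2)}\Big\rangle
=\frac{s\,u(y)-\mu_f\,u(\mu_f^2)}{y-\mu_f^2},
\]
where $\mu_fu(\mu_f^2)$ is read as $0$ if $\mu_f=0$. The pair sum in
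Eq.~(\ref{ibp}) equals $(\beta y/2)[g(y)^2-\sum_i(x_i+y)^{-2}]$, and
$y\sum_i(x_i+y)^{-2}\le g(y)$. Multiplying by $8/\beta$ and using
Eq.~(\ref{var}), we obtain for $y\ge1$
\begin{equation}\label{loop}
u(y)^2+2\alpha\sum_f\gamma_fF_f(y)=\kappa_n(y)+O\Big(\frac{1+u(y)}{s}\Big).
\end{equation}
Here
\[
\kappa_n(y)=\frac{n-p}{n}\,\frac2{\Sigma^2}\int
\frac{\lambda V'(\lambda)}{\lambda+y/(2n\Sigma)^2}\,d\bar\rho_n(\lambda)
\]
is bounded. As $\rho_V$ has no atom at $0$, it tends to $1$ uniformly on
$y\le L_n^2$ whenever $L_n=o(n)$. Since $F_f\ge0$, Eq.~(\ref{loop}) bounds $u$, and
this in turn bounds $F_f$:
\begin{equation}\label{apriori}
u(y)\le C,\qquad 0\le F_f(y)\le\frac{C}{\max(s,\mu_f)}\qquad(y\ge1).
\end{equation}

Two consequences will be used repeatedly.

(A) If $(x_k)$ converges in law, then so does $(1/x_k)$, padded with zeros, as an
element of $\ell^1$. Indeed, $\sum_{j>k}1/x_j\le2g(y)$ unless $x_{k+1}<y$. By
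Eq.~(\ref{apriori}), $\av{g(y)}\le C/\sqrt y$, and the probability that
$x_{k+1}<y$ is at most $2y\av{g(y)}/k\le C\sqrt y/k$.

(B) Let $H_n>0$ be integrable under laws $Q_n$, and tight under the reweighted
laws $H_nQ_n/\av{H_n}$. Then $H_n$ is uniformly integrable under $Q_n$. Indeed,
tightness says that $\av{H_n\mathbf 1_{H_n>M}}\le\eta(M)\av{H_n}$ with
$\eta(M)\to0$. Choosing $M_0$ with $\eta(M_0)\le1/2$ gives $\av{H_n}\le2M_0$.

\medskip
(iii) We can now prove Theorem~1. The massive gas is the massless gas of charge
$\nu_*=\nu+\alpha N$, reweighted by
\[
H_n=\prod_f\prod_j\big(1+(\mu_f^{(n)})^2/x_j\big)\le\exp\Big(C\sum_j1/x_j\Big),
\qquad \av{H_n}=\frac{Z_n(\{m\})}{Z_n(\{0\})}.
\]
Let $Y_*(t)=\nu_*t+2\beta^{-1/2}W(t)$. By Ref.~\cite{RR} and (A), $H_n$ converges
in law, jointly with $(x_k)$, to $H=\prod_f\det(1+\mu_f^2G[Y_*])$. By
Eq.~(\ref{order}) the massive gas dominates the massless gas of charge $\nu$, in
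which $\sum_j1/x_j$ is tight. So (B) applies. Hence $\av{H_n}\to\av H$, and the
massive gas converges to the reciprocal spectrum of $G[Y_*]$ reweighted by $H$.

For any function $S$ and $t_1<\dots<t_j$, subtraction of consecutive rows gives
\[
\det[S(\min(t_i,t_l))]=S(t_1)\prod_{l=2}^j[S(t_l)-S(t_{l-1})].
\]
The Fredholm series of the operator (\ref{G}) therefore takes the form familiar
from the theory of strings,
\[
\det(1+\mu^2G[Y])=\sum_{j\ge0}\Big(\frac\mu2\Big)^{2j}
\int_{0<z_1<t_1<\dots<z_j<t_j}\prod_le^{-t_l-[Y(t_l)-Y(z_l)]}dz_l\,dt_l .
\]
Thus $H$ is an integral over sets $A_1,\dots,A_N$, in which $Y_*$ enters through
$\exp(-\int q\,dY_*)$ with $q=\sum_f\mathbf 1_{A_f}$. For a nonnegative functional
$\phi$, the Cameron--Martin formula gives
\[
\big\langle\phi(Y_*)\,e^{-\int q\,dY_*}\big\rangle
=e^{-\int(\nu_*q-\alpha q^2)dt}\,
\Big\langle\phi\Big(Y_*-2\alpha\int_0^{\,\cdot}q\,dt\Big)\Big\rangle .
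\]
The new drift $\nu_*-2\alpha q(t)$ is the running charge (\ref{running}). In the
prefactor,
\[
\nu_*q-\alpha q^2=\nu q+\alpha q(N-q),\qquad
q(N-q)=\sum_{f<g}\mathbf 1_{A_f\triangle A_g}.
\]
The term $\nu q$ completes the measures (\ref{Pi}), and the other term is the
interaction in Eq.~(\ref{sets}). All integrands are nonnegative, so the average may
be exchanged with the sums and integrals. This identifies the limit as
$\BB(\mu_1,\dots,\mu_N)$, and $\phi=1$ gives
$\av H=\Xi\prod_f\mathcal I_\nu(\mu_f)$. Theorem~1 is proved.

\medskip
(iv) We turn to Theorem~2 and compute the condensate left by the heavy flavors.
In (iv)--(vii) we assume Eq.~(\ref{C}) with $\tau<1$. This assumption says that
\begin{equation}\label{weak}
\alpha\sum_f\frac{\delta_{\mu_f^{(n)}}}{1+\mu_f^{(n)}}\ \longrightarrow\
\alpha\sum_f\frac{\delta_{\mu_f}}{1+\mu_f}+\tau\delta_\infty
\qquad\text{weakly on }[0,\infty].
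\end{equation}
Let $K$ be a large number different from all $\mu_f$. In (iv) and (v), limits and
$o(1)$ refer to $n\to\infty$ followed by $K\to\infty$. We shall show that
\begin{equation}\label{local}
Kg(K^2y)\to\frac{\sigma}{2\sqrt y}\quad\text{in probability, for each }y\ge1 .
\end{equation}

Put $L_n=\sqrt{n(N_n+1)}$. Call a flavor {\em light} if $\mu_f^{(n)}\le K$, and let
$\mathcal H$ be the set of flavors with $K<\mu_f^{(n)}\le L_n$. For large $n$ the
number of light flavors is $N(K)=\#\{f:\mu_f\le K\}$. Since
$\sum_f(1+\mu_f)^{-1}<\infty$, we have $N(K)/K\to0$. The flavors above $L_n$
contribute at most $N_n/L_n\to0$ to $\sum_f1/\mu_f^{(n)}$. Equation~(\ref{weak})
then gives, for each fixed $c\ge0$,
\begin{equation}\label{sums}
\alpha\sum_{f\in\mathcal H}\frac1{cK+\mu_f^{(n)}}=\tau+o(1),\qquad
K\sum_{\mu_f^{(n)}>K}\frac1{(\mu_f^{(n)})^{2}}=o(1).
\end{equation}

For the rest of this part we again drop the superscript $(n)$. Fix
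$\tau_0\in(\tau,1)$. We may assume $\alpha\sum_{\mathcal H}1/\mu_f\le\tau_0$.
Interpolate by giving the flavors in $\mathcal H$ the exponent
$\gamma_f=t\in[0,1]$. Let $\|\cdot\|$ be the supremum norm on
$J=[(1-\tau_0)K^2,L_n^2]$, and define $e$ by
\begin{equation}\label{reduced}
u(y)^2+2t\alpha\sum_{\mathcal H}\frac{s\,u(y)-\mu_fu(\mu_f^2)}{y-\mu_f^2}=1+e(y).
\end{equation}
By Eq.~(\ref{apriori}), the flavors outside $\mathcal H$ contribute
$O(N(K)/K+N_n/L_n)$ to Eq.~(\ref{loop}) on $J$. Hence
$\epsilon:=\sup_t\|e\|=o(1)$.

For $e=0$, Eq.~(\ref{reduced}) is solved by
\[
u_0=1-M,\qquad M(y)=t\alpha\sum_{\mathcal H}\frac1{s+\mu_f},
\]
which is the weak--coupling solution of Br\'ezin and Gross \cite{BG}. Indeed, for
$u=u_0$ the second term of Eq.~(\ref{reduced}) is
\[
2M-2(t\alpha)^2\sum_{f,g\in\mathcal H}
\frac{\mu_g}{(s+\mu_f)(s+\mu_g)(\mu_f+\mu_g)}=2M-M^2 ,
\]
by symmetrization in $f$ and $g$. We need this solution to be stable, uniformly in
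the masses. Put $\delta=u-u_0$ and
$(T_z\phi)(y)=-[\phi(y)-\phi(z)]/(y-z)$. Subtracting the equations for $u$ and
$u_0$ gives
\begin{equation}\label{lin}
\Big(1-t\alpha\sum_{\mathcal H}\mu_fT_{\mu_f^2}\Big)\delta=\psi,\qquad
\psi=\tfrac12(e-\delta^2).
\end{equation}

To invert the operator on the left, consider
$h(x)=1-t\alpha\sum_{\mathcal H}\mu_f/(x+\mu_f^2)$. Unless $h\equiv1$, this function
is strictly increasing between its poles. It has one zero between any two
consecutive poles, one to the right of all poles, and no others. It is positive for
$x>-(1-\tau_0)K^2$, because there $x+\mu_f^2>\tau_0\mu_f^2$. Consequently
\[
\frac1{h(x)}=1+\sum_k\frac{c_k}{x+z_k},\qquad c_k>0,\quad z_k\in J,\quad
\sum_k\frac{c_k}{z_k}=\frac1{h(0)}-1\le\frac{\tau_0}{1-\tau_0}.
\]
For $z\ne z'$ we have $T_zT_{z'}=(T_z-T_{z'})/(z'-z)$, which is the partial fraction
rule for the functions $1/(x+z)$. Therefore Eq.~(\ref{lin}) implies
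$\delta=\psi+\sum_kc_kT_{z_k}\psi$. Let a dot denote $y\,d/dy$. Treating the cases
$|y-z|\ge z/2$ and $|y-z|<z/2$ separately, we get
$z\|T_z\psi\|\le4\|\psi\|+2\|\dot\psi\|$ for $z\in J$. Thus
\[
\|\delta\|\le C(\|\psi\|+\|\dot\psi\|).
\]

The functions $u/s$ and $\sum_{\mathcal H}F_f$ are positive combinations of the
functions $1/(x+y)$, and $M$ is a positive combination of the functions
$1/(s+\mu)$. The first two dot derivatives of each are therefore bounded by a
constant times the function itself. With Eq.~(\ref{apriori}), this bounds $\delta$,
$e$ and their first two dot derivatives on $J$, uniformly in $n$, $K$ and $t$.
Landau's interpolation inequality in the variable $\log y$ now gives
$\|\dot e\|\le C\|e\|^{1/2}$ and $\|\dot\delta\|\le C\|\delta\|^{1/2}$. We arrive at
\begin{equation}\label{boot}
\|\delta\|\le C_1\big(\epsilon^{1/2}+\|\delta\|^{3/2}\big),
\end{equation}
with $C_1$ independent of $n$, $K$ and $t$. So for each $t$, either
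$\|\delta\|\le2C_1\epsilon^{1/2}$ or $\|\delta\|\ge(2C_1)^{-2}$. At $t=0$ we have
$u=\sqrt{1+e}$, and hence $\|\delta\|\le\epsilon$. Since $\|\delta\|$ is continuous in
$t$, the first alternative holds up to $t=1$ once $\epsilon$ is small.
Equation~(\ref{sums}) then gives $u(K^2y)=\sigma+o(1)$, and Eq.~(\ref{var}) yields
Eq.~(\ref{local}).

\medskip
(v) The next step passes from the scale $K$ to single eigenvalues. For $\sigma'>0$
let $\av\cdot_{K,\sigma'}$ refer to the $n$--particle {\em reference gas} with weight
\[
x^ae^{-\beta\sigma'^2x/8n}\prod_{f\ \rm light}\big(x+(\mu_f^{(n)})^2\big).
\]
This is a Gaussian ensemble with masses $\sigma'\mu_f^{(n)}$, dilated by
$\sigma'^{-2}$. By Eqs.~(\ref{var}), (\ref{loop}) and (\ref{apriori}), it satisfies
Eq.~(\ref{local}) with $\sigma'$ in place of $\sigma$. We claim that, for
$0<\varepsilon<\sigma$,
\begin{equation}\label{sandwich}
\av\phi_{K,\sigma+\varepsilon}-o(1)\le\av\phi\le\av\phi_{K,\sigma-\varepsilon}+o(1),
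\end{equation}
uniformly over nondecreasing functions $\phi(x_1,\dots,x_k)$ with values in $[0,1]$
and $k\le K$.

Each inequality compares two gases that have the same light flavors and obey
Eq.~(\ref{local}) with constants $\sigma_1<\sigma_2$. In gas $i$ put
$\xi_j=x_j/K^2$. The functions $(1+\xi)/(y+\xi)$ with $y\ge1$ span a dense subspace
of $C[0,\infty]$. Hence Eq.~(\ref{local}) implies
\begin{equation}\label{meso}
\frac1K\sum_j\frac{\delta_{\xi_j}}{1+\xi_j}\ \longrightarrow\
\frac{\sigma_i\,d\xi}{2\pi\sqrt\xi\,(1+\xi)}
\qquad\text{weakly on }[0,\infty],\text{ in probability.}
\end{equation}
Let $k_0=\lfloor K\rfloor$ and $r_i=(\pi/\sigma_i)^2$. Then $\xi_{k_0+1}\to r_i$ in
gas $i$. Choose $r$ and $r'$ with $r_2<r<r'<r_1$.

Sample the particles with index $j>k_0$ independently in the two gases. Given
these, the lowest $k_0$ particles of gas $i$ form a gas on $(0,x_{k_0+1})$. The
conditioning adds $-\beta\Phi_i(x/K^2)/K$ to the logarithmic derivative of the
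weight, where
\[
\Phi_i(\xi)=\frac1K\sum_{j>k_0}\frac1{\xi_j-\xi}.
\]
By Eq.~(\ref{meso}), we have in probability, uniformly for $\xi\in[0,r]$,
\[
\Phi_1(\xi)\to\int_1^\infty\frac{dz}{r_1z^2-\xi},\qquad
\frac1K\sum_{j>k_0}\frac1{\max(\xi_j,r')-\xi}\to
\int_1^\infty\frac{dz}{\max(r_2z^2,r')-\xi},
\]
where the last sum is taken in gas $2$. That sum is a lower bound for $\Phi_2(\xi)$
on $\xi<\xi_{k_0+1}$. Its limit exceeds that of $\Phi_1$ by at least a positive
constant, because $\max(r_2z^2,r')<r_1z^2$ for $z\ge1$.

In the ratio of the two unconditioned weights, $x^a$ and the light flavors cancel.
On $x\le rK^2$ the logarithmic derivative of what remains is $o(1)/K$, by
Eq.~(\ref{sums}) and the bound $U'=O(1/n)$. Thus, with probability $1-o(1)$, the
conditional weight of gas $2$ lives on the shorter interval and has the smaller
logarithmic derivative there. On this event Eq.~(\ref{order}) places gas $2$ below
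gas $1$. Averaging over the outer particles proves Eq.~(\ref{sandwich}).

\medskip
(vi) We now close the gap in Eq.~(\ref{sandwich}) when $a>0$. By Theorem~1, the
reference gas converges as $n\to\infty$ to the law
\[
\BB_N^{\sigma'}=\text{the image of }\BB(\sigma'\mu_1,\dots,\sigma'\mu_N)
\text{ under }x\mapsto x/\sigma'^2,\qquad N=N(K).
\]
Choosing $K$ large in Eq.~(\ref{sandwich}), we see that every $x_k$ is tight in
$(0,\infty)$. This much holds for all $a>-1$.

Let $\phi$ be as in Eq.~(\ref{sandwich}), and suppose also that
$|\phi(x)-\phi(x')|\le\Lambda\sum_j|1/x_j-1/x_j'|$. Such functions determine a law.
By Eq.~(\ref{order}), the mean of $\phi$ under $\BB_N^{\sigma'}$ is nondecreasing in
$N$ and nonincreasing in $\sigma'$. Call its limit in $N$ $\ell(\sigma')$. Then
\begin{equation}\label{ell}
\ell(\sigma+\varepsilon)\le\liminf_n\av\phi\le\limsup_n\av\phi
\le\ell(\sigma-\varepsilon).
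\end{equation}
For $a>0$, Eq.~(\ref{ibp}) with $v=1$ is a sum rule of Leutwyler--Smilga type:
\[
\Big\langle a\sum_j\frac1{x_j}
+\sum_{f\ \rm light}\sum_j\frac1{x_j+(\mu_f^{(n)})^2}\Big\rangle_{K,\sigma'}
=\frac{\beta\sigma'^2}8 .
\]
By Eq.~(\ref{order}), both terms on the left are nondecreasing in $\sigma'$. So
$\av{\sum_j1/x_j}_{K,\sigma'}$ grows by at most $\beta\sigma\varepsilon/(2a)$ between
$\sigma'=\sigma-\varepsilon$ and $\sigma'=\sigma+\varepsilon$. The function
$\phi+\Lambda\sum_j1/x_j$ is nonincreasing in each $x_j$, so Eq.~(\ref{order}) gives
\[
\av\phi_{K,\sigma-\varepsilon}-\av\phi_{K,\sigma+\varepsilon}
\le\frac{\Lambda\beta\sigma\varepsilon}{2a}.
\]
This bound does not depend on $n$ or on the number of light flavors. Letting
$\varepsilon\to0$ in Eq.~(\ref{ell}), we obtain $\av\phi\to\ell(\sigma)$.

With tightness, this shows that $(x_k)$ converges in law. The laws $\BB_N^\sigma$
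are stochastically bounded by $\BB_0^\sigma$ and by this limit, and their means of
$\phi$ tend to $\ell(\sigma)$. Hence they converge to the same limit. Any $\mu$ as in
(a) arises, with $\tau=0$, from its own truncations. So (a) and the convergence in
law in (b) are proved for $a>0$.

\medskip
(vii) To reach $a\le0$ and the correlation functions, we trade $p$ eigenvalues for
$p$ massless $\beta$--fold flavors, as in Ref.~\cite{AK}. Let $Q_n$ be the gas of
$n-p$ particles with weight $x^{p\beta}w_n$. Put $\omega_n(s)=w_n(s)/w_n(1)$ and
\[
J_n(s,x)=\prod_{l<l'}|s_l-s_{l'}|^\beta
\prod_{l=1}^p\Big[\omega_n(s_l)\prod_j|1-s_l/x_j|^\beta\Big].
\]
Call the lowest $p$ points of our gas $s$, and the others $x$. By
Eq.~(\ref{jpdf}), their joint law and the $p$--point function are
\begin{equation}\label{transfer}
\frac{J_n(s,x)}{\av{I_n}_{Q_n}}\,\mathbf 1_{0<s_1<\dots<s_p<x_1}\,ds\,Q_n(dx),
\qquad
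R_{n,p}(s)=\frac{\av{J_n(s,x)}_{Q_n}}{\av{I_n}_{Q_n}},
\end{equation}
where $I_n(x)$ is the integral of $J_n$ over $0<s_1<\dots<s_p<x_1$.

The masses are ordered and $\Theta<\infty$, so $(1+\mu_f^{(n)})^{-1}\le C/f$.
Therefore, uniformly on bounded sets,
\begin{equation}\label{omega}
s^{-a}\omega_n(s)\to\Omega(s)=\prod_{f:\,\mu_f<\infty}\frac{s+\mu_f^2}{1+\mu_f^2}.
\end{equation}
Choose $p$ with $a+p\beta>0$. By (vi) and (A), $(1/x_j)$ converges in law in
$\ell^1$ under $Q_n$. By dominated convergence in $s$, the variable $I_n$ converges
in law to a positive limit, jointly with the integral of $J_n$ against any bounded
continuous test function. Now $I_n$ is bounded, uniformly in $n$, when $x_1$ is
bounded. After reweighting by $I_n$, this $x_1$ is the $(p+1)$th point of our gas,
which is tight by (vi). By (B), $I_n$ is uniformly integrable, and we may pass to
the limit in the first formula of Eq.~(\ref{transfer}).

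Hence $(x_k)$ converges for every $a>-1$, to a law $\mathcal L(\mu,\tau)$ that does
not depend on $V$ or on the approximating masses. The limiting formula is covariant
under $x\mapsto\sigma^2x$, $\mu\mapsto\sigma\mu$. So, by the case $a>0$, the image of
$\mathcal L(\mu,\tau)$ under $x\mapsto\sigma^2x$ is $\mathcal L(\sigma\mu,0)$. To
identify $\mathcal L(\mu,0)$, take $V=\lambda/2$ and the finite masses among
$\mu_1,\dots,\mu_{N_n}$. By Theorem~1 we can let $N_n$ increase in unit steps so
slowly that the distance from this gas to $\BB(\mu_1,\dots,\mu_{N_n})$ tends to
zero, in a metric for convergence in law. Thus
$\BB(\mu_1,\dots,\mu_N)\to\mathcal L(\mu,0)$. This proves (a), and the convergence in
law in (b), for all $a>-1$.

The argument applies equally when a fixed number of particles is removed. So $Q_n$
converges, and $\av{I_n}_{Q_n}$ has a positive limit, for every $p\ge1$. Let $s$ vary
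in a compact subset of $(0,S]^p$. Then
\[
J_n(s,x)\le CH_n,\qquad H_n=\prod_j(1+S/x_j)^{p\beta}.
\]
Reweighting $Q_n$ by $H_n$ gives the weight $(x+S)^{p\beta}w_n\succ w_n$. By
Eq.~(\ref{order}) and (A), $H_n$ is tight under the reweighted law, so (B) makes it
uniformly integrable. Along any sequence $s^{(n)}\to s$, the variable
$J_n(s^{(n)},x)$ converges in law, and therefore its mean converges. This is locally
uniform convergence of $R_{n,p}$. It also bounds every moment of the number of points
in a compact set, so the limits are the correlation functions of the limiting
process. Part (b) is proved.

\medskip
(viii) It remains to prove (c) and (d). Let $\tau\ge1$ and $0<\varepsilon<1$. For
large $n$ there is a $K_n$ with
\[
\alpha\sum_{f=1}^{N_n}\frac1{1+\max(\mu_f^{(n)},K_n)}=1-\varepsilon .
\]
If $K_n$ is replaced by a constant $K$, the left side has lower limit at least $1$.
For $\Theta<\infty$ this follows from Eq.~(\ref{weak}), and for $\Theta=\infty$ from
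$1+\max(\mu,K)\le(1+K)(1+\mu)$. Hence $K_n\to\infty$. Raise every mass to
$\max(\mu_f^{(n)},K_n)$. By Eq.~(\ref{order}) this can only lower $x_1$. The new
masses all diverge and have $\tau=1-\varepsilon$. By (b), the new $x_1$ converges to
$\varepsilon^{-2}$ times the lowest point of the massless limit, which is almost
surely positive. Letting $\varepsilon\to0$ proves (c).

Now let $\tau<1$. By (A) and Eq.~(\ref{local}), under the limit law
$2Kg(K^2)\to1-\tau$ in probability as $K\to\infty$ through values other than the
$\mu_f$. So the law determines $\tau$. By the limit of Eq.~(\ref{transfer}) with
$p=1$, the conditional density of $x_1$ given the other points is proportional to
\[
s^a\,\Omega(s)\prod_{j\ge2}(1-s/x_j)^\beta,\qquad 0<s<x_2 .
\]
So the law determines the entire function $\Omega$ up to a constant, and with it the
zeros $-\mu_f^2$ and their multiplicities. Finally, suppose that $(x_k)$ converges in
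law. Every subsequence has a further subsequence satisfying Eq.~(\ref{C}). It has
$\tau<1$ by (c), and its pair $(\mu,\tau)$ is fixed by the limit law. Hence
Eq.~(\ref{C}) holds along the whole sequence. This completes the proof of Theorem~2.

\medskip
A formal check of the constants is available for $\beta=2$, $\nu=0$ and $N$ equal
masses $\mu=N/\tau$. At fixed $N$, the limiting probability that $x_1>x$ is
$e^{-x/4}Z(\sqrt{\mu^2+x})/Z(\mu)$, where $Z$ is the ${\rm U}(N)$ one--link integral
\cite{beta2,NN}. The large--$N$ free energy of Ref.~\cite{GW} gives
$d\log Z/d\mu^2=(2\tau-\tau^2)/4$ for $\tau<1$, and $1/4$ for $\tau\ge1$. The
probability becomes $e^{-(1-\tau)^2x/4}$ in the first case and $1$ in the second, in
agreement with (b) and (c).

To summarize, for every $\beta>0$ the quark masses, degenerate or not, can be
replaced by a random running topological charge. For $o(n)$ flavors and the
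potentials (\ref{V}), the microscopic limits are labeled exactly by the surviving
masses $\mu$ and the lost fraction $\tau<1$ of the condensate. We have not
determined the larger scale on which the lowest eigenvalues lie when $\tau\ge1$. Nor
have we treated $N$ of order $n$, where the quarks can change $\rho_V$ itself.

\end{document}
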